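# The minimax rate of max-affine regression under log-concave designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of a maximum of $k$ affine functions from $n$ noisy observations in a fixed dimension $d$. The best known multivariate risk bounds carry a factor $\log n$, which has been shown to be necessary only on smooth supports. We determine the correct factor for every design whose density is comparable to a log-concave one. For $d\ge3$ and $2\le k\le n^{1/9}$, the minimax risk under truncated squared loss is of order $\sigma^2k\log(kV_n\log n)/n$. Here $V_n$ is the largest expected number of vertices of the convex hull of at most $n$ covariates. The factor is therefore $\log k+\log\log n$ on a polytope and under the Gaussian design, and $\log n$ on a ball. The same rate holds under the ordinary squared loss for bounded functions on a convex body. A single estimator attains it without knowing $k$ or the design, using $O_d(n^2\log^2n)$ operations.

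## 1 Introduction

A *max-affine* function with $k$ pieces has the form

$$g(x)=\max_{j\in[k]}\big(\langle\theta_j,x\rangle+b_j\big),\qquad x\in\mathbb R^d.$$

We denote this class by $\mathcal M_k$. Its members are the maxout units of neural networks and the standard finite-dimensional models for convex regression. We ask how well $f\in\mathcal M_k$ can be predicted from observations

$$y_i=f(x_i)+z_i,\qquad i\in[n],\tag{1}$$

when nothing is assumed about the sizes of the pieces or the gaps between their slopes.

Counting parameters suggests a risk of order $k/n$. For fixed $k$, Han and Wellner [12] obtained the rate $\log n/n$ on any convex support by nonconvex least squares and model selection. They also proved a lower bound of order $k\log n/n$ on smooth supports such as the ball [12, Theorem 2.6]. For other supports they recorded only the lower bound $1/n$. In one dimension the answer is known, and it involves $\log\log n$ [19]. To our knowledge, the multivariate rate has remained open even for two pieces on a square or under the Gaussian design.

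This paper determines the rate for all log-concave designs at once. The upper bound improves on the known guarantees for computationally unrestricted estimators, and it is attained in nearly quadratic time.

### 1.1 Main results

We work under two assumptions.

**Assumption 1.1 (Design).** The covariates are independent with law $\mu$. There is a log-concave probability density $q$ such that the density of $\mu$ lies between $q/\Lambda$ and $\Lambda q$.

**Assumption 1.2 (Noise).** The $z_i$ are independent of each other and of the covariates, and $\mathbb E e^{tz_i}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

A steep piece can hide where there are no observations, so either the functions or the loss must be bounded. We use

$$\mathcal L(\hat f,f)=\int\big((\hat f-f)^2\wedge\sigma^2\big)\,d\mu .$$

Under Gaussian noise, $\mathcal L/\sigma^2$ is equivalent to the squared Hellinger distance between the laws of one observation. Corollary 3.2 treats bounded functions under the ordinary squared loss. The design enters the rate through

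$$V_n=\max_{N\le n}\ \mathbb E\big[\text{number of vertices of }\operatorname{conv}(x_1,\dots,x_N)\big].$$

**Theorem 1.3 (Informal).** *For $d\ge3$, $2\le k\le n^{1/9}$, and Gaussian noise, the minimax risk over $\mathcal M_k$ is*

$$\frac{\sigma^2k}{n}\log(kV_n\log n)$$

*up to factors that depend only on $d$ and $\Lambda$.*

Classical estimates of $V_n$ [4, 18] give the following cases.

| Design | Order of $V_n$ | Minimax risk |
|---|---|---|
| Uniform on a fixed polytope | $(\log n)^{d-1}$ | $\sigma^2k(\log k+\log\log n)/n$ |
| Gaussian | $(\log n)^{(d-1)/2}$ | $\sigma^2k(\log k+\log\log n)/n$ |
| Uniform on a ball | $n^{(d-1)/(d+1)}$ | $\sigma^2k\log n/n$ |

**Theorem 1.4 (Informal).** *An estimator that knows only $\sigma$ attains this rate simultaneously for all $k$ and all such designs, in $O_d(n^2\log^2n)$ operations. For a general convex $f$, it additionally incurs a constant multiple of the squared distance from $f$ to $\mathcal M_k$.*

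### 1.2 Related Work

**Relation to convex regression:** Least squares over max-affine classes was analyzed in [2, 12], with bounds that contain $\log n$ for every design. Least squares over all convex functions is tractable, but for $d\ge5$ its risk at a function with $k$ pieces can be $(k/n)^{4/d}$ up to logarithms [14]. Kur and Putterman [15] gave an estimator for a known design that runs in time $n^{O(d)}$. For max-affine functions on a polytope, they state a risk of order $1/n$ up to logarithmic factors and a constant depending on $k$ and the polytope. Our refitting stage shares their idea of testing affine fits on sets spanned by sample points.

**Relation to iterated-logarithm rates:** In the univariate sequence model, the rate $k\log\log(16n/k)/n$ was found by Gao, Han, and Zhang [9] for monotone piecewise constant signals. Shen, Han, and Han [19] extended it to convex piecewise linear signals. We show that the iterated logarithm persists in higher dimensions when $V_n$ is polylogarithmic. We also show that an additional term $\log k$ is unavoidable for $d\ge3$.

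**Relation to parameter recovery:** Alternating minimization [10], first-order methods [13], and the polynomial-time algorithm of Zhou [20] recover the slopes in growing dimension. Parameter recovery requires conditions that make the pieces identifiable. Our results need no such conditions, but our constants depend on $d$.

**Related techniques:** Section B.1 adapts Macbeath regions and cap coverings [8, 4] to log-concave densities; see [3] for the relation between caps and random hulls under general measures. Convexity was used for univariate confidence bounds and locally adaptive estimation in [7, 6]. Our local search is related to the shallow-cut ellipsoid method [11] and to cutting methods with noisy function values [1]. The thinning stage resembles sensitivity sampling [16].

### 1.3 Organization and Notation

Section 2 describes the estimator and bounds its risk. Section 3 gives the lower bound, and Section 4 discusses what remains open. The proofs are in Sections A–D.

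Let $\nu$ be the measure with density $q$. After a change on a null set, $\Omega=\{q>0\}$ is open and convex. We write $\|\cdot\|$ for the $L^2(\mu)$ norm, and $|\cdot|$ for volume or, for finite sets, cardinality. Positive constants $c,C$ depend only on $d$ and $\Lambda$ and may change between occurrences.

Let $Q=[-1,1]^d$. A *box* is a set $P=x+AQ$ with $A$ invertible. For such a box, $aP=x+aAQ$ and $\|x'\|_P=\|A^{-1}(x'-x)\|_\infty$. A *symmetric body* is a compact convex set $B=-B$ with nonempty interior. Under affine changes of coordinates, $q$ is transformed as a density.

## 2 Risk analysis of the envelope estimator

We divide the responses by $\sigma$, so that $\sigma=1$. We describe the estimator for three independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each of size $n$. Since $V_n$ is nondecreasing, splitting a single sample in three changes only constants. Set

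$$\rho=\frac1{8d},\qquad\kappa=\frac{\rho^3}{128},\qquad\eta=\frac{\rho\kappa}4,\qquad L=C_d\log n,$$

where $C_d\ge8$ is the constant in Lemma A.1. Ties are broken by fixed measurable rules.

**Certificates.** Given a sample and a box $D$, let $N(D)$ be the number of covariates in $D$. Let $\bar x_D,\bar y_D,\bar z_D$ be the corresponding averages. The *probes* of $P=x+AQ$ are the $2d+1$ boxes

$$x+A(b+\rho Q),\qquad b\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}.$$

Let $N_P$ be their smallest count. If $N_P>0$, the *certificate* of $P$ at level $\lambda$ consists of

$$t_P=\min_{\ell\text{ affine}}\ \max_{\text{probes }D}|\bar y_D-\ell(\bar x_D)|+\sqrt{\lambda/N_P},$$

a minimizer $\ell_P$, and the function

$$\underline f_P=\ell_P-\frac{t_P}{\rho}\big(1+\|\cdot\|_P\big).$$

We call it *valid* if $|\bar z_D|\le\sqrt{\lambda/N_P}$ for every probe $D$. By convexity, a valid certificate satisfies $\underline f_P\le f$ on all of $\Omega$ (Lemma B.5).

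**Local search.** The procedure $\mathsf{Search}(x)$ uses $\mathcal D_1$ to find boxes centered at $x$ on which $f$ is nearly affine. It makes one run for each power of two $N\le n$. A run starts from the box $x+AQ$ with

$$AA^\top=4d^2\sum_i(x_i-x)(x_i-x)^\top$$

and lasts at most $\lceil4d\log_2n\rceil+1$ rounds.

Each round uses the coordinates in which the current box is $Q$. Let $\mathcal G=\eta\mathbb Z^d\cap Q$ and $D_v=v+2\eta Q$. A set $S$ is *$a$-thin along $w$* if $\|w\|_1=1$ and $|\langle w,v\rangle|\le a$ for all $v\in S$. To *cut along $w$*, choose $i$ with $|w_i|\ge1/d$ and replace $Q$ by

$$\{u:|\langle w,u\rangle|\le4\rho,\ \ |u_j|\le1\text{ for }j\ne i\}.$$

This box has at most half the volume of $Q$. A round proceeds as follows.

1. Let $S_1=\{v\in\mathcal G:N(D_v)\wedge N(D_{-v})\ge N\}$. If $S_1$ is $3\rho$-thin along some $w$, cut along $w$ and end the round.
2. Otherwise, record the certificate of $P=\kappa Q$ at level $L$. Define
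$$\Delta(v)=\sum_{v'=\pm v}\big(\bar y_{D_{v'}}-\ell_P(\bar x_{D_{v'}})\big),\qquad S_2=\{v\in\mathcal G\cap\rho Q:\Delta(v)\le40t_P/\rho\},$$
where the sum has two terms also for $v=0$. If $S_2$ is $3\rho^2$-thin along some $w$, cut along $w$. If it is not, or if a required average is undefined, end the run.

Let $\omega(x)$ be the smallest $t_P$ recorded by $\mathsf{Search}(x)$. For the corresponding $P$, let

$$I(x)=\big[\ell_P(x)-\omega(x)/\rho,\ \ell_P(x)+\omega(x)/\rho\big].$$

If nothing is recorded, set $\omega(x)=\infty$ and $I(x)=\mathbb R$.

**The estimator.** We call the covariates of $\mathcal D_2$ *anchors*.

1. *Search.* Run $\mathsf{Search}(x)$ at every anchor and store all recorded certificates.
2. *Thin.* Keep each anchor $x$ independently with probability $1\wedge L^3\omega(x)^2$. Let $\mathcal N$ be the set of kept anchors, and let $\widehat W=L+|\mathcal N|$.
3. *Refit.* Skip this stage if $\widehat W^{d+1}>n$. Otherwise, for all affinely independent $p_0,\dots,p_d\in\mathcal N$, store the certificate of $p_0+[p_1-p_0,\dots,p_d-p_0]Q$. Compute it from $\mathcal D_3$ at level $\lambda=2(d+2)\log\widehat W$.
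4. *Predict.* Let $F$ be the maximum of all stored functions $\underline f_P$, or zero if there are none. Define $\hat f(x)$ as the point of $I(x)$ closest to $F(x)$.

**Theorem 2.1.** *Suppose that Assumptions 1.1 and 1.2 hold, $n\ge3$, and $f:\Omega\to\mathbb R$ is convex. Then*

$$\mathbb E\,\mathcal L(\hat f,f)\le C\inf_{k\ge1}\ \inf_{g\in\mathcal M_k}\left\{\|f-g\|^2+\frac{\sigma^2k}{n}\log(kV_n\log n)\right\}.\tag{2}$$

*The estimator is constructed in $O_d(n^2\log^2n)$ real arithmetic operations. Each evaluation takes $O_d(n\log^2n)$ operations.*

*Proof.* See Section C. ∎

Three remarks explain the result.

- First, one certificate near the center of a piece extrapolates accurately over the whole piece, however many facets it has. This gives the leading factor $k$.
- Second, the refitted certificates need not hold with probability $1-1/n$. If they fail, the intervals $I(x)$ still limit the loss to about $\widehat W/n$. A level of order $\log\widehat W$ is therefore enough. For $f\in\mathcal M_k$, we show that $\widehat W$ is at most polynomial in $k$, $V_n$, and $\log n$.
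- Third, the estimator needs no initialization and no knowledge of $\mu$, $\Lambda$, or $k$. It is improper, since $\hat f$ need not be convex.

## 3 Minimax lower bound

For noise $z_i\sim\mathrm{Normal}(0,\sigma^2)$, let

$$R_n(k,\mu)=\inf_{\hat f}\sup_{f\in\mathcal M_k}\mathbb E\,\mathcal L(\hat f,f).$$

The infimum includes estimators that know $k$ and $\mu$.

**Theorem 3.1.** *Suppose that Assumption 1.1 holds and $k\ge2$. Suppose also that either $d\ge3$ and $k\le n^{1/9}$, or $d\ge1$ and $k\le(V_n\log n)^{1/32}$. Then*

$$R_n(k,\mu)\ge c\,\frac{\sigma^2k}{n}\log(kV_n\log n).\tag{3}$$

*If $q$ is uniform on a convex body, (3) also holds for the subclass with $|f|\le\sigma$ on $\Omega$.*

*Proof.* See Section D. ∎

Together with Theorem 2.1, this determines the rate in both ranges. The second range covers every fixed $k\ge2$ in every dimension as $n\to\infty$. For $k=2$, the hard functions in the proof are single rectified linear units. Hence one such unit with an unknown bias already has minimax risk of order $\sigma^2\log\log n/n$ under the Gaussian design.

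**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, let $q$ be uniform on a convex body and let $\Gamma\ge\sigma$. Then*

$$c\,\frac{\sigma^2k}{n}\log(kV_n\log n)\le\inf_{\hat f}\sup_{\substack{f\in\mathcal M_k\\|f|\le\Gamma\text{ on }\Omega}}\mathbb E\|\hat f-f\|^2\le C\,\frac{\Gamma^2k}{n}\log(kV_n\log n).$$

*Proof.* The squared loss dominates $\mathcal L$, which gives the lower bound. For the upper bound, run the estimator with $2\Gamma$ in place of $\sigma$ and clip its output to $[-\Gamma,\Gamma]$. ∎

## 4 Discussion

Each term of $\log V_n+\log\log n+\log k$ has its own origin in the lower bound. A small piece may occupy one of many caps of the design, one of many scales, or one of many vertices formed by the other pieces. Theorem 2.1 shows that these three effects account for the whole rate.

We have not determined the dependence on large $k$ when $d=2$, or the rate for $k>n^{1/9}$. Our constants grow quickly with $d$, so the estimator is not intended as a practical high-dimensional method. It would also be useful to attain (2) with a max-affine output.

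## References

[1] A. Agarwal, D. Foster, D. Hsu, S. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.

[2] G. Balázs, A. György, and C. Szepesvári. Near-optimal max-affine estimators for convex regression. *AISTATS*, 2015.

[3] I. Bárány, M. Fradelizi, X. Goaoc, A. Hubard, and G. Rote. Random polytopes and the wet part for arbitrary probability distributions. *Ann. H. Lebesgue*, 2020.

[4] I. Bárány and D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.

[5] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[6] T. Cai and M. Low. A framework for estimation of convex functions. *Statist. Sinica*, 2015.

[7] L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 2003.

[8] G. Ewald, D. Larman, and C. Rogers. The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 1970.

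[9] C. Gao, F. Han, and C.-H. Zhang. On estimation of isotonic piecewise constant signals. *Ann. Statist.*, 2020.

[10] A. Ghosh, A. Pananjady, A. Guntuboyina, and K. Ramchandran. Max-affine regression: parameter estimation for Gaussian designs. *IEEE Trans. Inform. Theory*, 2022.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] Q. Han and J. Wellner. Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

[13] S. Kim and K. Lee. Max-affine regression via first-order methods. arXiv:2308.08070.

[14] G. Kur, F. Gao, A. Guntuboyina, and B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. arXiv:2006.02044.

[15] G. Kur and E. Putterman. An efficient minimax optimal estimator for multivariate convex regression. arXiv:2205.03368.

[16] M. Langberg and L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

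[17] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[18] H. Raynaud. Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. *J. Appl. Probab.*, 1970.

[19] Y. Shen, Q. Han, and F. Han. On a phase transition in general order spline regression. *IEEE Trans. Inform. Theory*, 2022.

[20] F. Zhou. Linear regression with self-selection bias in polynomial time. arXiv:2611.17228.

## A Tools

Throughout the proofs, $\sigma=1$ and $n\ge n_0(d,\Lambda)$. For smaller $n$, (2) holds for any estimator because $\mathcal L\le1$. The bound (3) extends to smaller $n$ because the minimax risk is nonincreasing in $n$ and $V_n\le n$.

**Lemma A.1.** *For $C_d$ large enough in terms of $d$, the following event $\mathcal E$ for $\mathcal D_1$ has probability at least $1-C/n$. Every box $D$ satisfies*

$$N(D)\ge\tfrac12n\mu(D)-L,\qquad n\mu(D)\ge\tfrac12N(D)-L,$$

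*and also $|\bar z_D|\le\sqrt{L/N(D)}$ if $N(D)>0$. Moreover, $\max_i\|x_i\|_2\le n^2$ in coordinates in which $\nu$ is isotropic.*

*Proof.* Intersections of $h$ halfspaces select at most $(en/(d+1))^{h(d+1)}$ subsets of $n$ points; see, for example, the appendix of [13]. Boxes have $h=2d$. The count bounds follow from the relative Vapnik–Chervonenkis inequalities [5, Theorem 5.1]. The noise bound follows by conditioning on the covariates and taking a union bound over these subsets. The last assertion follows from Chebyshev's inequality. ∎

**Lemma A.2** ([17, Theorem 5.14]). *An isotropic log-concave density on $\mathbb R^d$ is at most $C$ everywhere and at least $c$ on the open Euclidean ball of radius $1/9$.*

Let $T$ be convex with $\pi=\nu(T)>0$. Apply Lemma A.2 to $\nu$ conditioned on $T$, and rescale. This gives affine coordinates $u$, the *core coordinates* of $T$, in which

$$Q\subset T\cap\Omega,\qquad q\ge c\pi\text{ on }Q,\qquad\int_T(1+\|u\|_\infty)^2d\nu\le C\pi.\tag{4}$$

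For $x\in\Omega$, let $h_x$ be $f$ minus a supporting affine function at $x$. Thus $h_x$ is convex, nonnegative, and zero at $x$.

**Lemma A.3.** *The following hold.*

*(a) Let $S$ be finite, with $\max_{v\in S}\langle w,v\rangle\ge a\|w\|_1$ for all $w$. If each point of $S$ is moved by at most $b<a$ in $\ell_\infty$, the hull of the moved points contains $(a-b)Q$.*

*(b) Every symmetric body $B$ contains a box $P$ centered at zero with $B\subset dP$.*

*(c) If $h$ is convex on $Q$, then $\sup_{Q/2}|h|\le C(\int_Qh^2)^{1/2}$.*

*(d) If $f$ is within $\varepsilon$ of an affine function on $x+B$ for a symmetric body $B$, then $h_x\le4\varepsilon$ on $x+B$.*

*Proof.* Part (a) follows by comparing support functions. For (b), an Auerbach basis places $B$ between the unit balls of $\ell_1$ and $\ell_\infty$; take $P=Q/d$. For (c), convexity gives, for $u\in Q/2$,

$$2\operatorname{avg}_{u+Q/4}h-\operatorname{avg}_{u+Q/2}h\le h(u)\le\operatorname{avg}_{u+Q/2}h.$$

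For (d), use $h_x\ge0$ and $h_x(x+v)+h_x(x-v)=f(x+v)+f(x-v)-2f(x)$. ∎

## B Supporting lemmas

### B.1 Macbeath regions of a log-concave density

For a symmetric body $B$, define

$$\operatorname{wt}(x,B)=|B|\inf_{x+B}q,\qquad m(x)=\sup_B\operatorname{wt}(x,B)\le1.$$

Both quantities are affine invariant. For a convex set $T$, define $m_T(x)$ in the same way with the restriction $x+B\subset T$. The Brunn–Minkowski inequality and log-concavity give

$$\operatorname{wt}\big((1-\theta)x+\theta x',(1-\theta)B+\theta B'\big)\ge\operatorname{wt}(x,B)^{1-\theta}\operatorname{wt}(x',B')^\theta.\tag{5}$$

In particular, $m$ is log-concave.

**Lemma B.1.** *Every $x\in\Omega$ lies on the boundary of a closed halfspace $H$ with $\nu(H)\le Cm(x)$. Moreover, $\nu\{m\le r\}\le CrV_n$ for all $r\ge1/n$.*

*Proof.* The convex set $\{m>m(x)\}$ does not contain $x$. Choose $H$ with $x\in\partial H$ whose interior misses this set. By (4), the center of the core of $H$ is an interior point of $H$ at which $m\ge c\nu(H)$. Hence $c\nu(H)\le m(x)$.

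It follows that each $x\in\Omega$ with $m(x)\le r$ lies in a closed halfspace of $\mu$-measure at most $C_1r$, where $C_1\ge1$. Take $N=\lfloor1/(2C_1r)\rfloor+1\le n$. Given $x_N=x$, the other $N-1$ points avoid this halfspace with probability at least $1/2$. In that case $x_N$ is a vertex. Therefore $V_n\ge N\mu\{m\le r\}/2$. ∎

**Lemma B.2.** *Let $r>0$ and $E_r=\{r\le m<2r\}$. There are a constant $\gamma\in(0,1/2]$, depending only on $d$, and boxes $P_1,\dots,P_M$ centered in $E_r$ such that:*

*(a) the boxes $\gamma P_i$ are disjoint, and the boxes $\frac12P_i$ cover $E_r$;*

*(b) $q\ge cr/|P_i|$ on $P_i$, and $q\le Cr/|P_i|$ on $\frac12P_i$;*

*(c) $M\ge c\nu(E_r)/r$, and $M\le CV_n$ if $r\ge1/n$.*

*Proof.* By Lemma A.3(b), each $x\in E_r$ has a centered box $B_x$ with $\operatorname{wt}(x,B_x)\ge cr$. Put $q_x=\inf_{x+B_x}q$.

Suppose that $x+B_x/2$ and $x'+B_{x'}/2$ share a point $p$. Then

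$$p+B_{x'}/2\subset x'+B_{x'},\qquad 2x-p+B_x/2\subset x+B_x.$$

Taking midpoints shows that $q\ge\sqrt{q_xq_{x'}}$ on $x+(B_x+B_{x'})/4$. Since $m(x)<2r$, we obtain $|B_x+B_{x'}|\le C\sqrt{|B_x||B_{x'}|}$. Using $|B_{x'}|\le|B_x+B_{x'}|$, this gives $|B_x+B_{x'}|\le C|B_x|$. The identity $|Q+[-v,v]|=2^d(1+\|v\|_1)$ now implies $B_{x'}\subset C_1B_x$ for a constant $C_1$.

Set $\gamma=1/(2+2C_1)$ and take a maximal disjoint family of boxes $x+\gamma B_x$. It is finite because each member has mass at least $cr$. Let the $P_i$ be the corresponding boxes $x+B_x$. Maximality and the inclusion just proved give (a).

The lower bound in (b) holds by construction. For $p\in x+B_x/2$, we have $m(2x-p)\ge cr$. Hence $m(p)\le m(x)^2/m(2x-p)\le Cr$. Also $q\ge\sqrt{q(p)q_x}$ on $p+B_x/4$. Therefore $|B_x|\sqrt{q(p)q_x}\le Cr$, which proves the upper bound in (b).

Finally, each $\frac12P_i$ has mass at most $Cr$. The disjoint boxes $\gamma P_i$ have mass at least $cr$ and lie in $\{m\le Cr\}$. These facts and Lemma B.1 give (c). ∎

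The next lemma controls the effect of restricting the design to one piece of a max-affine function.

**Lemma B.3.** *If $T$ is an intersection of at most $k$ halfspaces, then*

$$\int_T\frac{d\nu}{m_T\vee n^{-1}}\le Ck^dV_n(\log n)^{d+1}.$$

*Proof.* The set $\{m<1/n\}$ contributes at most $CV_n$ by Lemma B.1. Apply Lemma B.2 with $r=2^i/n$ for $0\le i\le\log_2n$. This covers the rest by at most $CV_n\log n$ boxes $\frac12P$. It suffices to bound the contribution of each by $Ck^d(\log n)^d$.

Choose coordinates with $P=Q$. Then $q\ge cr$ on $Q$ and $q\le Cr$ on $Q/2$. We may assume that $T'=T\cap Q$ has nonempty interior. It has at most $k+2d$ facets. Let $w_a$ be their unit normals, and let $\delta_a(x)\le2\sqrt d$ be the distance from $x\in T'$ to the $a$th facet hyperplane. The points of $T'\cap Q/2$ with some $\delta_a(x)<1/n$ have mass at most $Ck/n$, so they contribute at most $Ck$.

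For any other $x\in T'\cap Q/2$, the symmetric body

$$B=\{v:|\langle w_a,v\rangle|\le\delta_a(x)\text{ for all }a\}$$

satisfies $x+B\subset T'$. For a set $J$ of $d$ facets, put

$$\Phi_J(x)=\frac{|\det(w_a)_{a\in J}|}{\prod_{a\in J}\delta_a(x)}.$$

Let $J$ maximize $\Phi_J(x)$. By Cramer's rule, every $w_b/\delta_b(x)$ is a combination of the vectors $w_a/\delta_a(x)$, $a\in J$, with coefficients in $[-1,1]$. Thus $B$ contains $\{v:|\langle w_a,v\rangle|\le\delta_a(x)/d,\ a\in J\}$, which has volume $(2/d)^d/\Phi_J(x)$. Consequently,

$$\frac{q(x)}{m_T(x)}\le\frac C{|B|}\le C\sum_J\Phi_J(x).$$

For each nonzero term, change variables to $(\delta_a)_{a\in J}$. Its integral is at most $\big(\int_{1/n}^{2\sqrt d}d\delta/\delta\big)^d$. There are at most $Ck^d$ terms, which completes the proof. ∎

The lower bound needs a converse to Lemma B.1.

**Lemma B.4.** *If $V_n>(\log n)^7$, there is $r\ge(\log n)^2/n$ with $\nu(E_r)/r\ge cV_n/(\log n)^3$.*

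*Proof.* Take $\nu$ to be isotropic. Let $N$ attain the maximum defining $V_n$, and set $r=(\log n)^2/N$. Since $N\ge V_n$, we have $r\le(\log n)^{-5}$.

If $m(x)\ge r$, some box centered at $x$ has mass at least $cr$ in each of its $2^d$ orthants. When every open orthant contains a sample point, $x$ is interior to their hull. Hence

$$V_n\le N\mu\{m<r\}+N2^de^{-c(N-1)r}\le CN\nu\{m<r\}+1.\tag{6}$$

We first bound the region where $m$ is very small. Let $U=\{q\ge n^{-d-2}\}$ and $\theta=n^{-2}$. Chebyshev's inequality outside $nQ$ and a volume bound inside it give $\nu(U)\ge1-Cn^{-2}$. By Lemma A.2, the convex set $U$ contains $cQ$. Therefore $m\ge cn^{-3d-2}$ on $(1-\theta)U$. Moreover, $q((1-\theta)x)\ge q(x)(q(0)/\sup q)^\theta$, so $\nu((1-\theta)U)\ge(1-C\theta)\nu(U)$. We conclude that

$$\nu\{m<cn^{-3d-2}\}\le Cn^{-2}.\tag{7}$$

Next put $a_i=\nu\{m\ge2^{-i}r\}$. Both $m$ and the measure $\nu$ are log-concave, so $a_i^2\ge a_{i-1}a_{i+1}$. Lemma A.2 gives $a_{-1}\ge c$. Thus, for $i\ge1$,

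$$a_i-a_{i-1}\le\log\frac{a_i}{a_{i-1}}\le\log\frac{a_0}{a_{-1}}\le C\nu(E_r).$$

Summing over $i\le C\log n$ and using (7) gives $\nu\{m<r\}\le C\nu(E_r)\log n+Cn^{-2}$. Substituting into (6) proves the lemma. ∎

### B.2 Local estimates

**Lemma B.5.** *A valid certificate at level $\lambda$ has the following properties.*

*(a) $\underline f_P\le f$ on $\Omega$.*

*(b) $\rho P\subset\Omega$, and $|f-\ell_P|\le2t_P/\rho$ on $\rho P$. At the center of $P$, the bound is $t_P/\rho$.*

*(c) If $f$ is within $\varepsilon$ of an affine function on $2P\cap\Omega$, then $t_P\le\varepsilon+2\sqrt{\lambda/N_P}$.*

*Proof.* Take $P=Q$, $t=t_P$, and $h=f-\ell_P$. The sample average of $h$ in every probe lies in $[-t,t]$. By Jensen's inequality, $h\le t$ at the mean covariate of every probe. Lemma A.3(a), with $S=\{\pm\mathbf e_i\}$ and $a=1/d=8\rho$, shows that the hull of these means contains $7\rho Q$. Hence $7\rho Q\subset\Omega$, and $h\le t$ there.

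The central probe contains a point $u_0$ with $h(u_0)\ge-t$. Since $u_0+6\rho Q\subset7\rho Q$, a subgradient $s$ of $h$ at $u_0$ satisfies $6\rho\|s\|_1\le2t$. For all $u\in\Omega$, it follows that

$$h(u)\ge-t-\frac t{3\rho}(\|u\|_\infty+\rho)\ge-\frac t\rho(1+\|u\|_\infty).$$

This proves (a) and (b). For (c), use the given affine function in the definition of $t_P$. ∎

**Lemma B.6.** *Let $T$ be convex with $\pi=\nu(T)>0$, let $\ell$ be affine, and let $\varepsilon^2=\pi^{-1}\int_T(f-\ell)^2d\nu$. In the core coordinates of $T$, we have $|f-\ell|\le C\varepsilon$ on $Q/2$. If a valid certificate has center $x\in Q/4$ and $P\supset x+\kappa Q/8$, then*

$$\int_T(f-\underline f_P)^2d\nu\le C\pi(\varepsilon^2+t_P^2).$$

*Proof.* The first assertion follows from (4) and Lemma A.3(c). Combined with Lemma B.5(b), it gives $|\ell-\ell_P|\le C(\varepsilon+t_P)$ on $x+\rho\kappa Q/8$. This difference is affine, so it is at most $C(\varepsilon+t_P)(1+\|u\|_\infty)$ in absolute value at every $u$. Also $\|u\|_P\le C(1+\|u\|_\infty)$. Therefore

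$$0\le f(u)-\underline f_P(u)\le|f(u)-\ell(u)|+C(\varepsilon+t_P)(1+\|u\|_\infty).$$

Square and integrate using (4). ∎

## C Proof of Theorem 2.1

The following lemma describes what the local search finds. It is proved in Section C.1.

**Lemma C.1.** *There is a constant $K$ such that the following holds on $\mathcal E$ for all $x$ and all symmetric bodies $B$. Suppose that $\operatorname{wt}(x,B)\ge r\ge KL/n$ and that $f$ is within $\varepsilon$ of an affine function on $x+B$. Then $\mathsf{Search}(x)$ records a certificate with*

$$P\supset x+\kappa B,\qquad t_P\le C\left(\varepsilon+\sqrt{L/(nr)}\right).$$

Fix $g\in\mathcal M_k$. We may assume that $k\le n$ and $\|f-g\|<\infty$. Up to null sets, $\mathbb R^d$ is partitioned into at most $k$ *cells* on which $g$ is affine. Each cell is an intersection of at most $k$ halfspaces.

The complement of $\mathcal E$ contributes at most $C/n$ to the risk. We therefore condition on a sample $\mathcal D_1$ in $\mathcal E$ and define

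$$W=L+n\int(\omega^2\wedge1)\,d\mu\le2n.$$

All certificates recorded by the local search are valid. By Lemma B.5(b), $f(x)\in I(x)$ for every $x\in\Omega$. Whatever the remaining data are, we thus have

$$|\hat f-f|\le|F-f|,\qquad\mathcal L(\hat f,f)\le CW/n.\tag{8}$$

The rest of the proof has three steps.

**Step 1:** We bound $W$. Let $x$ lie in a cell $T$, and suppose that $m_T(x)$ exceeds a large constant times $L/n$. Choose a centered box $B$ with $x+B\subset T$ and $\operatorname{wt}(x,B)\ge cm_T(x)$. By Lemma A.3(c), $|f-g|\le C\|f-g\|/\sqrt{m_T(x)}$ on $x+B/2$. Lemma C.1, applied to $B/2$, gives

$$\omega(x)^2\wedge1\le C\,\frac{\|f-g\|^2+L/n}{m_T(x)\vee n^{-1}}.$$

For smaller $m_T(x)$, this inequality holds trivially after enlarging $C$. Integrating it with Lemma B.3 and summing over cells yields

$$W\le C\big(n\|f-g\|^2+L\big)k^{d+1}V_n(\log n)^{d+1}.$$

Since $k\log(1+a)\le k\log k+a$ for $a\ge0$, we obtain

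$$\frac kn\log(kW)\le\|f-g\|^2+C\frac kn\log(kV_n\log n).\tag{9}$$

**Step 2:** Call a cell $T$ *large* if $\pi=\nu(T)$ satisfies $n\pi\ge K'\log(kW)$, where $K'$ is a sufficiently large constant. Put $\varepsilon_T^2=\pi^{-1}\int_T(f-g)^2d\nu$. We show that, with probability at least $1-C/W$, all stored certificates are valid and each large cell has a stored certificate satisfying the hypotheses of Lemma B.6 with

$$t_P^2\le C\left(\varepsilon_T^2+\frac{\log W}{n\pi}\right).\tag{10}$$

The count $|\mathcal N|$ is binomial, with mean between $W-L$ and $L^3W$. Since $L\ge8\log n$, Chernoff's bounds give

$$W/2\le\widehat W\le3L^3W\tag{11}$$

with probability at least $1-2/n$. On this event, $\log\widehat W\le C\log W$ because $W\ge L$.

The refitted boxes are independent of $\mathcal D_3$. Given $\mathcal N$ satisfying (11), the probability that any of their certificates is invalid is at most

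$$2(2d+1)\widehat W^{d+1}e^{-\lambda/2}\le C/W.$$

Now fix a large cell and use its core coordinates. Consider the $d+1$ cubes of $\ell_\infty$-radius $1/(64d)$ centered at $0,\mathbf e_1/8,\dots,\mathbf e_d/8$. They lie in $Q/4$, and each has mass at least $c\pi$.

Call an anchor $x$ *accurate* if $\omega(x)^2\le1/(Ln\pi)$. An anchor that is not accurate is kept with probability at least $1\wedge L^2/(n\pi)$. Thus a given cube contains neither an accurate nor a kept anchor with probability at most $\exp(-c(n\pi\wedge L^2))$. Summed over all cubes and large cells, this is at most $C/W$. Assume from now on that every such cube contains an accurate or a kept anchor. There are three cases.

*Case 1: The refitting stage is skipped.* Then $\widehat W^{d+1}>n$, so $L\le C\log W$. Apply Lemma C.1 at an anchor in $Q/4$, with $B=Q/4$ and $r=c\pi$. Its weight condition holds when $K'$ is large. Lemma B.6 allows $\varepsilon=C\varepsilon_T$, and (10) follows.

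*Case 2: There is an accurate anchor $x\in Q/4$.* Let $P'$ attain $\omega(x)$. Then $N_{P'}\ge L/\omega(x)^2\ge L^2n\pi$. On $\mathcal E$, each probe of $P'$ has mass at least $cL^2\pi$, so it contains a point where $q\ge cL^2\pi/|P'|$. By Lemma A.3(a) and log-concavity, this density bound holds throughout $\rho P'$. Hence $B'=\rho P'-x$ satisfies $\operatorname{wt}(x,B')\ge cL^2\pi$.

Set $B=(B'+Q/4)/2$, which contains $Q/8$. By (5),

$$\operatorname{wt}(x,B)\ge cL\pi\ge KL/n.$$

Lemmas B.5(b), B.6, and A.3(d) give $h_x\le C(\omega(x)+\varepsilon_T)$ on both $x+B'$ and $x+Q/4$. By convexity, the same bound holds on $x+B$. Lemma C.1 now provides a certificate with $P\supset x+\kappa Q/8$ and $t_P\le C(\varepsilon_T+(n\pi)^{-1/2})$. This implies (10).

*Case 3: Neither case above applies.* Then the $d+1$ cubes contain kept anchors $p_0,\dots,p_d$, respectively. The matrix $A=[p_1-p_0,\dots,p_d-p_0]$ differs from one eighth of the identity by at most $1/32$ in the $\ell_\infty$ operator norm. Therefore $P=p_0+AQ$ is refitted and satisfies

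$$p_0+\tfrac3{32}Q\subset P,\qquad2P\subset Q/2.$$

Its probes have mass at least $c\pi$. By Chernoff's bound for $\mathcal D_3$, we have $N_P\ge cn\pi$ except with probability $Ce^{-cn\pi}$. These probabilities sum to at most $C/W$ over the large cells. Lemmas B.5(c) and B.6, together with $\lambda\le C\log W$, give (10).

**Step 3:** On the event of Step 2, we have $\underline f_P\le F\le f$ for every stored $P$. By (8), (10), and Lemma B.6, each large cell $T$ contributes at most

$$C\int_T(f-g)^2d\nu+\frac{C\log W}n$$

to the loss. Every other cell contributes at most its $\mu$-measure, which is at most $C\log(kW)/n$. By (8), the failure event contributes at most $(C/W)(CW/n)\le C/n$ to the expectation. Hence

$$\mathbb E[\mathcal L(\hat f,f)\mid\mathcal D_1]\le C\|f-g\|^2+C\frac kn\log(kW).$$

Combining this with (9) proves (2).

A round of the local search computes $O_d(1)$ averages and solves $O_d(1)$ linear programs of size $O_d(1)$. One search has $O_d(\log^2n)$ rounds, so it costs $O_d(n\log^2n)$. The construction uses $n$ searches and at most $n$ refitted boxes. An evaluation uses one search and a maximum over $O_d(n\log^2n)$ certificates. This gives the stated operation counts. ∎

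### C.1 Proof of Lemma C.1

We follow the run with $c_1nr/2<N\le c_1nr$, where $c_1$ is a small constant. The constant $K$ is then chosen large enough to absorb the additive terms $L$ in Lemma A.1. We show that the current box contains $x+B$ and is cut in every round until a suitable certificate has been recorded.

**The initial box.** Choose a centered box $B_0\subset B\subset dB_0$. In coordinates with $x+B_0=Q$, each corner box $\prod_j\pm[1/2,1]$ has mass at least $cr$, so it contains a covariate. The hull of the covariates therefore contains $x+B_0/2$. Each $x_i-x$ lies in $(2d)^{-1}AQ$ for the initial matrix $A$. Thus the initial box contains $x+B$.

In isotropic coordinates, $x$ and all covariates have norm at most $n^2$, so the initial volume is at most $Cn^{5d/2}$. Lemma A.2 gives $|B|\ge cr\ge c/n$. The ratio of these volumes is at most $n^{4d}$. Hence there cannot be more than $4d\log_2n$ cuts that preserve $x+B$.

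**The cut based on counts.** Consider a round in coordinates with $x=0$ and $B\subset Q$. For $b\in B$, choose $v\in\mathcal G$ with $\|v-b\|_\infty\le\eta$. Then

$$D_v\supset b+\eta Q\supset(1-\eta/2)b+(\eta/2)B.$$

The last set lies in $B$ and has $\nu$-measure at least $(\eta/2)^dr$. The same reasoning applies to $-b$ and $-v$. Thus $v\in S_1$ when $c_1$ is small, and $B\subset S_1+\eta Q$. Since $3\rho+\eta\le4\rho$, a cut in the first part of the round preserves $B$.

Suppose that $S_1$ is not thin. Each $D_v$ with $v\in S_1$ has mass at least $cr$, so it contains a point where $q\ge cr$. The set $S_1$ is symmetric, and Lemma A.3(a) shows that the hull of these points contains $(3\rho-2\eta)Q\supset2\rho Q$. Hence $q\ge cr$ on $2\rho Q$.

All probes and boxes $D_v$ used in the second part of the round lie in $2\rho Q$ and have volume at least $c$. Each such box $D$ therefore has $N(D)\ge cnr$, and

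$$|\bar z_D|\le\sqrt{L/N(D)}\le\zeta:=C\sqrt{L/(nr)}.$$

**The cut based on responses.** The recorded box $P=\kappa Q$ contains $\kappa B$. Write $t=t_P$. If $t\le4(\varepsilon+\zeta)$, the lemma is proved, so assume the opposite.

Let $h=h_x$. Lemmas A.3(d) and B.5(b) give

$$h\le t\ \text{ on }B,\qquad h\le8t/\rho\ \text{ on }\rho\kappa Q.\tag{12}$$

The affine function $f-h-\ell_P$ is bounded in absolute value by $10t/\rho$ on $\rho\kappa Q$. The midpoint of $\bar x_{D_v}$ and $\bar x_{D_{-v}}$ lies in $2\eta Q\subset\rho\kappa Q$. Writing $\bar h_v$ for the sample average of $h$ in $D_v$, we obtain

$$|\Delta(v)-\bar h_v-\bar h_{-v}|\le20t/\rho+2\zeta\le21t/\rho.\tag{13}$$

For $b\in B$, choose $v\in\mathcal G\cap\rho Q$ with $\|v-\rho b\|_\infty\le\eta$. Then

$$D_v\subset\rho b+3\eta Q\subset\rho b+(1-\rho)\rho\kappa Q.$$

By (12) and convexity, $h\le8t/\rho$ on $D_v$, and likewise on $D_{-v}$. Now (13) gives $\Delta(v)\le37t/\rho$. Hence $\rho B\subset S_2+\eta Q$. Since $3\rho+\eta/\rho\le4\rho$, a cut in the second part of the round also preserves $B$.

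It remains to show that this cut takes place. Suppose that $S_2$ is not thin. For $v\in S_2$, Jensen's inequality, $h\ge0$, and (13) give

$$h(\bar x_{D_v})\le\bar h_v\le61t/\rho.$$

By Lemma A.3(a), $h\le61t/\rho$ on $2\rho^2Q$. Since $h(0)=0$, convexity implies

$$0\le h\le61\kappa t/\rho^3\le t/2\quad\text{on }2\kappa Q.$$

Lemma B.5(c) then gives $t\le t/2+2\zeta$, contradicting $t>4\zeta$.

Thus every round either records the required certificate or makes a cut that preserves $B$. The volume bound excludes the second alternative in at least one round. ∎

## D Proof of Theorem 3.1

A *bump system* of size $M$ consists of a function $f_0\in\mathcal M_{k_0}$, affine functions $\ell_1,\dots,\ell_M$, disjoint sets $U_1,\dots,U_M$, and positive numbers $a_1,\dots,a_M$. We require the following conditions on the bumps $\phi_i=(\ell_i-f_0)_+$.

1. $\|\phi_i\|\le C$, $\ a_i^2\mu(U_i)\ge c$, and $a_i\le C\sqrt n/\log n$.
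2. On $U_i$, we have $\phi_i\ge a_i$ and $\phi_j\le a_i/2$ for all $j\ne i$.
3. If $q$ is uniform, then $|f_0|$ and all $\phi_i$ are at most $C\sqrt n/\log n$ on $\Omega$.

**Lemma D.1.** *Given a bump system, let $s\ge1$ satisfy $k_0+s\le k$ and $G=\lfloor M/s\rfloor\ge16$. Then $R_n(k,\mu)\ge cs\log G/n$. If $q$ is uniform, functions bounded by $1$ on $\Omega$ suffice for this bound.*

*Proof.* Form $s$ disjoint groups of $G$ indices. Choose one index $J_b$ uniformly and independently from each group, and set

$$f_J=\alpha\max(f_0,\ell_{J_1},\dots,\ell_{J_s})=\alpha\Big(f_0+\max_b\phi_{J_b}\Big),\qquad\alpha^2=c_1\frac{\log G}n.$$

Condition 1 and disjointness imply $M\le n$. Hence $\alpha a_i\le1$, and $|f_J|\le1$ on $\Omega$ in the uniform case.

The Kullback–Leibler divergence from the law of the data under $f_J$ to its law under $\alpha f_0$ is $\frac n2\|f_J-\alpha f_0\|^2\le Cn\alpha^2s$. For small $c_1$, the mutual information between $J$ and the data is therefore at most $s\log G/4$. By independence, this also bounds the sum of the mutual informations for the individual $J_b$. Fano's inequality shows that every decoder makes at least $s/2$ errors among $J_1,\dots,J_s$ in expectation.

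Given $\hat f$, declare $i$ selected if $\hat f-\alpha f_0\ge3\alpha a_i/4$ on at least half of the $\mu$-measure of $U_i$. By condition 2, a wrong decision about $i$ incurs loss at least $(\alpha a_i/4)^2\mu(U_i)/2\ge c\alpha^2$ on $U_i$. A group with no wrong decision is decoded correctly. Since the sets $U_i$ are disjoint, the expected loss is at least $cs\alpha^2$. ∎

For a closed halfspace $H$ with $\nu(H)>0$, let $\psi_H$ be the multiple of $\operatorname{dist}(\cdot,H^c)$ for which $\nu\{\psi_H>1\}=\nu(H)/e$. It is the positive part of an affine function. The function $S(t)=\nu\{\psi_H>t\}/\nu(H)$ is log-concave on $[0,\infty)$, with $S(0)=1$ and $S(1)=1/e$. Therefore

$$S(t)\ge e^{-t}\ \text{ for }t\le1,\qquad S(t)\le e^{-t}\ \text{ for }t\ge1.\tag{14}$$

In particular, $\|\psi_H\|^2\le C\nu(H)$. If $q$ is uniform, the Brunn–Minkowski inequality shows that $S^{1/d}$ is concave where it is positive, so $\psi_H\le C$ on $\Omega$.

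We now construct three bump systems and combine them.

**Step 1: Many scales.** Let $M=\lceil\sqrt{\log n}\rceil$. Choose nested parallel halfspaces $H_1\supset\dots\supset H_{M+1}$ with

$$\nu(H_i)=r_i=(\log n)^{-4i}\ge n^{-1/2}.$$

Set $f_0=0$, $a_i=r_i^{-1/2}$, and $\phi_i=a_i\psi_{H_i}$. Define

$$U_i=\{\psi_{H_i}>1\}\setminus\Big(H_{i+1}\cup\bigcup_{j<i}\{\psi_{H_j}>\log n\}\Big).$$

These sets are disjoint. By (14), $\nu(U_i)\ge r_i/e-r_{i+1}-M/n\ge r_i/4$. On $U_i$, the bumps with $j>i$ vanish. Those with $j<i$ are at most $a_j\log n\le a_i/\log n$. This is a bump system with $k_0=1$.

**Step 2: Many caps.** Suppose that $V_n>(\log n)^7$. Take $r$ from Lemma B.4 and the boxes $P_i$ from Lemma B.2. Their number is at least $cV_n/(\log n)^3$. By Lemma B.1, choose a closed halfspace $H_i$ whose boundary contains the center of $P_i$, with $\nu(H_i)\le Cr$.

If $H_j$ meets $\frac\gamma2P_i$, it contains half of a translate of $\frac\gamma2P_i$ lying inside $\gamma P_i$. In that case $\nu(H_j\cap\gamma P_i)\ge cr$. The boxes $\gamma P_i$ are disjoint, so each $H_j$ meets at most $C$ of the boxes $\frac\gamma2P_i$.

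Join distinct indices $i,j$ whenever such a meeting occurs in either direction. This graph has bounded average degree. By Turán's theorem, it has an independent set of size at least $cV_n/(\log n)^3\ge V_n^{1/2}$. We retain only those indices.

The set $H_i\cap\frac\gamma2P_i$ has mass at least $cr$, and hence at least $c_2\nu(H_i)$ for a constant $c_2\in(0,1)$. Set

$$f_0=0,\qquad\phi_i=\frac{\psi_{H_i}}{\sqrt r},\qquad a_i=\frac{c_2}{2\sqrt r},\qquad U_i=\tfrac\gamma2P_i\cap\{\psi_{H_i}>c_2/2\}.$$

By (14), $\nu(U_i)\ge c_2\nu(H_i)/2\ge cr$. All other retained bumps vanish on $U_i$. Since $r\ge(\log n)^2/n$, this is a bump system with $k_0=1$ and size at least $V_n^{1/2}$.

**Step 3: Many vertices.** Suppose that $d\ge3$ and $54\le k\le n^{1/9}$, and put $s=\lfloor k/3\rfloor$. Make $\nu$ isotropic and rescale by a constant. By Lemma A.2, the density of the first three coordinates $(u_1,u_2,u_3)$ is then at most $C$ everywhere and at least $c$ on $[-1,1]^3$. In the uniform case, $\Omega\subset CQ$, because $\Omega$ is convex, contains $cQ$, and has volume at most $C$.

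Let $p$ be the maximum of the $s$ affine functions that interpolate $t^2$ at consecutive points of $\{0,1/s,\dots,1\}$. For an interior knot $a$, put $\tau_a(t)=2at-a^2$. Then

$$p(t)-\tau_a(t)\ge|t-a|/s,$$

with equality when $|t-a|\le1/s$. With $\xi=u_3+(p(u_1)-p(u_2))/2$, define

$$f_0=s^4\max\{p(u_1)+u_3,\ p(u_2)-u_3\}=s^4\left(\frac{p(u_1)+p(u_2)}2+|\xi|\right).$$

This function has $2s$ pieces. For each of the $(s-1)^2$ pairs $(a,b)$ of interior knots, let

$$\ell_{ab}=s^4\left(\frac{\tau_a(u_1)+\tau_b(u_2)}2+\frac1{4s^2}\right).$$

The corresponding bump is

$$\phi_{ab}=s^4\left(\frac1{4s^2}-\frac{|u_1-a|+|u_2-b|}{2s}-|\xi|\right)_+.$$

It is positive only when $|u_1-a|$ and $|u_2-b|$ are both less than $1/(2s)$. The sets $\{\phi_{ab}>0\}$ are thus disjoint, and their first three coordinates lie in $[-1,1]^3$.

The map $(u_1,u_2,u_3)\mapsto(u_1,u_2,\xi)$ preserves volume. Hence both $\{\phi_{ab}>0\}$ and $U_{ab}=\{\phi_{ab}\ge s^2/8\}$ have mass of order $s^{-4}$. Also $\phi_{ab}\le s^2/4$ and $s^4\le n^{4/9}\le\sqrt n/\log n$. We obtain a bump system with $k_0=2s$ and all thresholds equal to $s^2/8$. Lemma D.1, with $G\ge s-2\ge16$, gives

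$$R_n(k,\mu)\ge\frac{ck\log k}n.\tag{15}$$

**Step 4: Combining the constructions.** Put $Z=V_n\log n$. Use Step 1 if $V_n\le(\log n)^7$, and Step 2 otherwise. In either case there is a bump system with $k_0=1$ and size at least $Z^{1/16}$.

If $k\le Z^{1/32}$, apply Lemma D.1 with $s=k-1$. Then $G\ge\lfloor Z^{1/32}\rfloor\ge16$, and

$$R_n(k,\mu)\ge\frac{ck\log Z}n\ge\frac{ck\log(kZ)}n.$$

If $k>Z^{1/32}$, the hypotheses give $d\ge3$ and $k\le n^{1/9}$. Since $n\ge n_0$, we also have $k\ge54$. Now (15) applies, and $\log k\ge\log(kZ)/33$.

This proves (3) in both cases. When $q$ is uniform, all functions used are bounded by $1$ on $\Omega$, which proves the last assertion. ∎
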